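# Counting positive multipliers for linear vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna, Long and López represented the $K$-epigraph of the conjugate of $F+I_A$ in two ways: as a union over positive operators, and as a union over weakly positive ones. We determine how far these unions can be shortened, once the linear perturbation is fixed, for linear problems with $m$ objectives and componentwise orders. Fix a system of linear inequalities in $n$ variables with a nondegenerate vertex. The number of weakly positive multipliers needed is bounded independently of $m$. The worst-case number of positive multipliers is bounded for $n=1$, has order $\log m$ for $n=2$, and has order $m^{n-2}$ for every $n\ge3$. For rank-one multipliers with a fixed interior direction, the order is $m^n$. The proofs reduce the question to a problem on translating half-spaces, for which we give matching bounds.

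**Key words.** Vector optimization, Farkas-type results, positive and weakly positive operators, lower bounds, arrangements of hyperplanes

**AMS subject classifications.** 90C29, 90C46, 90C05, 52C35

## 1. Introduction

We are concerned with the multipliers of the problem
$$\mathrm{(VOP)}\qquad \operatorname{WMin}\{F(x):x\in C,\ G(x)\in-S\},$$
where $F:X\to Y$, $G:X\to Z$, and the spaces $Y$ and $Z$ are ordered by closed convex cones $K$ and $S$. The cone $K$ is pointed and has nonempty interior. Let $A$ be the feasible set and $I_A$ its indicator map. An operator $T:Z\to Y$ is *positive* if $T(S)\subset K$, and *weakly positive* if $T(S)\cap(-\operatorname{int}K)=\emptyset$.

For convex data satisfying a qualification condition, such as Slater's, Dinh, Goberna, Long and López [6, Section 3] proved that
$$\operatorname{epi}_K(F+I_A)^*=\bigcup_{T\text{ positive}}\operatorname{epi}_K(F+I_C+T\circ G)^*\tag{1.1}$$
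and
$$\operatorname{epi}_K(F+I_A)^*=\bigcup_{T\text{ weakly positive}}\ \bigcap_{v\in I_{-S}^*(T)}\big[\operatorname{epi}_K(F+I_C+T\circ G)^*+(0,v)\big].\tag{1.2}$$
These are sets of pairs $(L,y)$, with $L:X\to Y$ linear and $y\in Y$; Section 2 describes them explicitly. Each formula yields a Farkas lemma and an optimality condition.

For a scalar problem, a single term of (1.1) gives the whole section of the epigraph at a given $L$, namely the term indexed by an optimal dual solution. For a vector problem, the multiplier also depends on $y$. One may therefore try to improve (1.1) and (1.2) by keeping, for each $L$, as few terms as possible.

We find the limit of this improvement for linear problems with $C=X=\mathbb R^n$, $Y=\mathbb R^m$ and componentwise orders. Fix any system of $p$ linear inequalities with a nondegenerate vertex. As $m\to\infty$, the number of terms needed for the worst $L$ is as follows, with constants depending only on $n$ and $p$.

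| Multipliers | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| weakly positive | at most $p$ | at most $\binom p2$ | at most $\binom pn$ |
| positive | $\Theta(1)$ | $\Theta(\log m)$ | $\Theta(m^{n-2})$ |
| $k_0z^\top$, with $z\ge0$ and $k_0\in\operatorname{int}K$ fixed | $\Theta(m)$ | $\Theta(m^2)$ | $\Theta(m^n)$ |

The second row is the main result (Theorem 4.4). The third row concerns the multipliers constructed in the proof of (1.1). For $n\ge3$ their number can thus be reduced by a factor of order $m^2$, and by no more. Formula (1.2) has no such limitation: there are problems for which it needs one term, while (1.1) needs exponentially many in $m+n$ (Corollary 4.6).

Earlier comparisons between classes of multipliers concern the full unions or the optimal values. Dinh and Long [7] extend the equality of the unions over positive and over more general operators to perturbation mappings. Operator duality is derived from duality with vectors as dual variables in [9], and linear vector duals are compared in [2, 3]. The geometric duality of Heyde and Löhne [10] associates a dual vertex with each facet of $F(A)+K$. The first row of the table is a simple consequence of the use of basis matrices as dual variables, familiar from Isermann's duality theory [11]. We know of no earlier lower bound, or matching upper bound, for the second row.

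Section 2 expresses the question in terms of matrices. Section 3 solves the underlying geometric problem. Section 4 counts the terms of (1.1) and (1.2). Section 5 treats optimality conditions and duality, and shows that no finite bound survives for general convex objectives or general ordering cones.

## 2. Preliminaries

All spaces are finite-dimensional, and inequalities between vectors or matrices are componentwise. We write $K^+$ and $S^+$ for the dual cones. The set $C$ is convex, $F$ is $K$-convex, $G$ is $S$-convex, both maps are finite-valued, and $A\neq\emptyset$.

Replacing $F$ by $F-L$, we need only consider sections at $L=0$. Put
$$E:=\{y:F(x)+y\notin-\operatorname{int}K\ \ \forall x\in A\},$$
$$E(T):=\{y:F(x)+T(G(x)+s)+y\notin-\operatorname{int}K\ \ \forall x\in C,\ \forall s\in S\}.$$
By [6, Sections 3 and 4], $E$ is the section of $\operatorname{epi}_K(F+I_A)^*$, and $E(T)$ is the section of the term indexed by $T$ in (1.2). If $T$ is positive, then $s$ can be omitted, and $E(T)$ is also the section of the corresponding term of (1.1). Taking $s=-G(x)$ for $x\in A$ shows that $E(T)\subset E$.

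**Lemma 2.1.** *The following statements hold.*

*(i) $y\in E$ if and only if there is $\lambda\in K^+\setminus\{0\}$ with $\lambda^\top(F(x)+y)\ge0$ for all $x\in A$.*

*(ii) $y\in E(T)$ if and only if there is $\lambda\in K^+\setminus\{0\}$ such that $\mu:=T^\top\lambda\in S^+$ and*
$$\lambda^\top(F(x)+y)+\mu^\top G(x)\ge0\qquad\forall x\in C.\tag{2.1}$$
*In that case $T$ is weakly positive.*

*Proof.* By separation, a nonempty convex set misses $-\operatorname{int}K$ exactly when some $\lambda\in K^+\setminus\{0\}$ is nonnegative on it. For (i), apply this to $F(A)+K+y$. For (ii), apply it to the image of the convex set
$$\{(F(x)+k,\ G(x)+s):x\in C,\ k\in K,\ s\in S\}$$
under $(y',z)\mapsto y'+Tz+y$. Finally, $T^\top\lambda\in S^+$ means that $\lambda$ is nonnegative on $T(S)$, so $T$ is weakly positive. ∎

Until Section 5 we consider the linear problem
$$\mathrm{(LVOP)}\qquad\operatorname{WMin}\{Px:Mx\le b\}.$$
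Here $P\in\mathbb R^{m\times n}$, the matrix $M\in\mathbb R^{p\times n}$ has rank $n$, and
$$C=\mathbb R^n,\qquad G(x)=Mx-b,\qquad K=\mathbb R^m_+,\qquad S=\mathbb R^p_+.$$
Positive operators are now nonnegative matrices. A *basis* is a set $B$ of $n$ row indices such that the submatrix $M_B$ is invertible. A vertex of $A$ is *nondegenerate* if exactly $n$ constraints are active at it. The existence of such a vertex implies Slater's condition.

**Definition 2.2.** Let $\nu_w(P)$ be the least number of weakly positive operators $T$ whose sets $E(T)$ cover $E$. Define $\nu_+(P)$ in the same way with positive operators. For $k_0\in\operatorname{int}K$, define $\nu_{k_0}(P)$ with the operators $k_0z^\top$, $z\in\mathbb R^p_+$.

Maximizing these numbers over $P$ amounts to taking the worst $L$ in (1.1) or (1.2).

For $Q\in\mathbb R^{m\times n}$, consider the pointed polyhedral cone
$$\Lambda(Q):=\{\lambda\in\mathbb R^m_+:Q^\top\lambda\ge0\}.$$
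Let $0\ne\lambda\in\Lambda(Q)$, and put $I=\operatorname{supp}\lambda$ and $J=\operatorname{supp}Q^\top\lambda$. Then $\lambda$ spans an extreme ray if and only if the system
$$\xi_i=0\ \ (i\notin I),\qquad (Q^\top\xi)_j=0\ \ (j\notin J)\tag{2.2}$$
has solution space $\mathbb R\lambda$. We then call $\lambda$ *extreme*. In this case the pair $(I,J)$ determines the ray, and
$$|I|+|J|\le n+1.\tag{2.3}$$

**Definition 2.3.** A *positive cover* of $Q$ is a family of nonnegative $m\times n$ matrices such that each extreme $\lambda\in\Lambda(Q)$ satisfies $R^\top\lambda=Q^\top\lambda$ for some member $R$. Let $\gamma(Q)$ be the least size of a positive cover, and let $\gamma_n(m)$ be the maximum of $\gamma(Q)$ over $Q\in\mathbb R^{m\times n}$.

**Example 2.4.** Let $P=Q=(1,-1)^\top$ and $G(x)=-x$. The extreme rays of $\Lambda(Q)$ are spanned by $(1,0)$ and $(1,1)$, and
$$E=\{y:y_1\ge0\}\cup\{y:y_1+y_2\ge0\}=E(Q).$$
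So $\nu_w(P)=1$. The two half-planes are the sets $E(T)$ for the positive operators $(1,0)^\top$ and $0$. No nonnegative matrix agrees with $Q$ on both rays, so $\gamma(Q)=2$.

We shall also use the planar zone theorem. The *cells* of a finite family of lines are the components of the complement of their union.

**Lemma 2.5** ([4, 8]). *There is an absolute integer $\kappa\ge1$ such that, for any $j\ge1$ lines in the plane, the cells met by another line have at most $\kappa j$ edges in total.*

## 3. Collapsing simplices

Let $h_1,\dots,h_m$ be affine functions on $\mathbb R^d$, where $d\ge1$. A set $I$ of $d+1$ indices is a *simplex* if the linear parts of the $h_i$, $i\in I$, have rank $d$ and
$$\sum_{i\in I}\lambda_ih_i\equiv\beta\qquad\text{for some }\lambda_i>0,\ \beta>0.\tag{3.1}$$
Equivalently, the inequalities $h_i\ge0$, $i\in I$, define a $d$-dimensional simplex.

A *shift* is a vector $c\in\mathbb R^m_+$. It *collapses* $I$ if there is a point $v$ with $h_i(v)=c_i$ for all $i\in I$. Thus a shift translates each hyperplane $\{h_i=0\}$ into its own half-space, and it collapses the simplices that thereby shrink to a point. The map $v\mapsto(h_i(v))_{i\in I}$ has rank $d$, so (3.1) gives
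$$c\text{ collapses }I\iff\sum_{i\in I}\lambda_ic_i=\beta.\tag{3.2}$$

Let $\sigma_d(m)$ be the least number such that, for every family of at most $m$ affine functions on $\mathbb R^d$, this many shifts suffice to collapse every simplex at least once.

The lower bound in the first lemma is a rank argument of the kind used by Alon [1] for coverings by equivalence relations.

**Lemma 3.1.** *For $m\ge4$,*
$$\log_2(\lfloor m/2\rfloor-1)\le\sigma_1(m)\le\lceil\log_2(m+1)\rceil.$$

*Proof.* • We show by induction that $t$ shifts suffice for at most $2^t-1$ functions. Constant functions belong to no simplex and can be discarded. Let $v$ be a median of the zeros of the others. The shift $c_i=\max\{h_i(v),0\}$ collapses every interval containing $v$.

Each remaining interval has both endpoints strictly on one side of $v$. The two corresponding subfamilies are disjoint, and each has at most $2^{t-1}-1$ members. They can therefore be treated simultaneously with $t-1$ shifts.

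• Put $q=\lfloor m/2\rfloor$, and take the functions $v-i$ and $j+\frac12-v$ for $1\le i,j\le q$. The pair $(i,j)$ is a simplex exactly when $i\le j$. Suppose that $t$ shifts collapse all these pairs. The $l$-th shift moves the zeros to points $\alpha_i^l\ge i$ and $\beta_j^l\le j+\frac12$. The matrix with entries
$$\prod_{l=1}^t(\alpha_i^l-\beta_j^l)$$
vanishes for $i\le j$ and is positive for $i>j$, so its rank is $q-1$. Expanding the product shows that its rank is at most $2^t$. ∎

In higher dimensions we construct about $m^d$ simplices of which no shift collapses more than $m$. The underlying principle is that hyperplanes with generic normals admit few extra concurrences. It is known from Whiteley's work on parallel redrawings [13]; we give a direct argument for the configuration needed here.

**Lemma 3.2.** *For $d\ge2$ and $m\ge2d$,*
$$\sigma_d(m)\ge\frac1{2d}\Big\lfloor\frac m{2d}\Big\rfloor^{d-1}.$$

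*Proof.* Put $q=\lfloor m/(2d)\rfloor$ and $\Gamma=\{1,\dots,q\}^d$. Let $\ell_j(v)=v_j$ for $1\le j\le d$, and let $\ell_0=-(\ell_1+\dots+\ell_d)$. The index set
$$\mathcal I:=\{(j,a):0\le j\le d,\ a\in\ell_j(\Gamma)\}$$
has $dq+d(q-1)+1\le2dq\le m$ elements. For $w\in\Gamma$, put $I(w):=\{(j,\ell_j(w)):0\le j\le d\}$.

• Let $V$ be the space of functions on $\Gamma$ of the form $w\mapsto\sum_{i\in I(w)}c_i$, with $c\in\mathbb R^{\mathcal I}$. It contains the constants, and $\dim V\le2dq$. For a family $g=(g_i)_{i\in\mathcal I}$ of affine functions, set
$$\varphi_g(w):=\sum_{i\in I(w)}g_i(w).$$

Let $W\subset\Gamma$ with $|W|>2dq$. We claim that the families $g$ with $\varphi_g|_W\in V|_W$ form a proper linear subspace. Otherwise, the choice $g_i(v)=c_iv_l$ shows that $V|_W$ is stable under multiplication by each coordinate. Then $V|_W$ contains the restrictions of all polynomials, and so equals $\mathbb R^W$. This contradicts $\dim V<|W|$.

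There are finitely many sets $W$. We can therefore fix $g$ such that every $g_i$ is positive on $\Gamma$ and
$$\operatorname{dist}(\varphi_g|_W,\ V|_W)>0\qquad\text{whenever }|W|>2dq.\tag{3.3}$$

• For $\varepsilon>0$, define
$$h_{(j,a)}:=\ell_j-a+\varepsilon g_{(j,a)}.$$
For small $\varepsilon$, each $I(w)$ is a simplex. Indeed, its linear parts are close to $\ell_0,\dots,\ell_d$, so they have rank $d$ and a positive linear dependence. Moreover, $h_i(w)=\varepsilon g_i(w)>0$ for $i\in I(w)$.

Suppose that a shift $c$ collapses $I(w)$ at $v$. Since $c\ge0$,
$$\ell_j(v-w)\ge-\varepsilon g_{(j,\ell_j(w))}(v)\ge-\alpha\varepsilon(1+\|v-w\|_\infty),\qquad0\le j\le d,$$
where $\alpha$ depends only on $g$ and $\Gamma$. As $\sum_j\ell_j=0$, it follows that
$$\|v-w\|_\infty\le d\alpha\varepsilon(1+\|v-w\|_\infty).$$
Hence $v-w=O(\varepsilon)$. Adding the equations $h_i(v)=c_i$ gives
$$\sum_{i\in I(w)}\frac{c_i}{\varepsilon}=\sum_{i\in I(w)}g_i(v)=\varphi_g(w)+O(\varepsilon),$$
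with a constant independent of $c$ and $w$.

Let $W$ be the set of all $w$ such that $c$ collapses $I(w)$. We have shown that $\operatorname{dist}(\varphi_g|_W,V|_W)=O(\varepsilon)$, uniformly in $c$. For sufficiently small $\varepsilon$, (3.3) forces $|W|\le2dq$ for every shift. At least $q^d/(2dq)$ shifts are therefore needed. ∎

Applying Lemma 3.1 along each line of a planar family gives $\sigma_2(m)=O(m\log m)$. The next two lemmas remove the logarithm. They use random sampling and backwards analysis in the manner of [5, 12].

Write $H_i=\{h_i=0\}$, and call planar simplices *triangles*. A planar family is *simple* if the $H_i$ are distinct lines and no three have a common point.

**Lemma 3.3.** *There is an absolute constant $\delta>0$ with the following property. For a simple family of $m$ functions and an integer $1\le r\le m/12$, there is a random shift under which every triangle, with at most $40m^3/r$ exceptions, is collapsed with probability at least $\delta/r$.*

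*Proof.* Sample a uniformly random sequence of $r$ distinct indices, and denote their lines by $L_1,\dots,L_r$.

A *cut* is a triple $(j,\Omega,v)$, where $\Omega$ is a cell of $L_1,\dots,L_{j-1}$ met by $L_j$, and $v\in\mathbb R^2$ is an endpoint of the interval $L_j\cap\Omega$. The cut *involves* an index $i$ if
$$i\text{ is not sampled},\qquad H_i\cap\Omega\ne\emptyset,\qquad h_i(v)\ge0.$$
A triangle is *caught* if some cut involves all three of its indices. It *escapes* if none of its indices is sampled and it is not caught.

• *If a triangle escapes, then its three lines and the $r$ sampled lines have a bounded cell with at most six edges, including one on each line of the triangle.*

Let $\Delta$ be the open triangle. We construct cells $\Omega_j$ of $L_1,\dots,L_j$ such that the polygon $\Pi_j=\Omega_j\cap\Delta$ has an edge on each side of $\Delta$, and has all its vertices on the boundary of $\Delta$. Start with $\Omega_0=\mathbb R^2$. If $L_j$ misses $\Pi_{j-1}$, keep the same polygon.

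Otherwise, consider the endpoints of the segment $L_j\cap\Pi_{j-1}$. Suppose that one of them, $v$, lies in $\Delta$. Then $(j,\Omega_{j-1},v)$ is a cut. Each line of the triangle carries an edge of $\Pi_{j-1}$ and is not sampled, so it meets $\Omega_{j-1}$. The triangle would therefore be caught.

Hence both endpoints lie on the boundary of $\Delta$. By simplicity they lie on different sides, and neither is a vertex of $\Pi_{j-1}$. The line $L_j$ thus separates one corner of $\Delta$ from the opposite side. Let $\Pi_j$ be the part of $\Pi_{j-1}$ away from that corner. It has the required properties.

Each side of $\Delta$ contains at most two vertices of $\Pi_r$, which proves the assertion.

• *The expected number of escaping triangles is at most $10m^3/r$.*

Choose a uniformly random triple of unsampled indices. Conditionally on its union with the sample, it is uniform among the triples of these $r+3$ indices. The $r+3$ lines have at most $\binom{r+2}2$ bounded cells, and a cell with at most six edges accounts for at most $20$ triples. The probability that the triple is an escaping triangle is therefore at most
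$$20\binom{r+2}2\Big/\binom{r+3}3=\frac{60}{r+3}.$$
Multiplying by $\binom{m-r}3\le m^3/6$ gives the bound.

Call a triangle *exceptional* if it escapes with probability greater than $1/4$. There are at most $40m^3/r$ exceptional triangles.

• *The expected number of cuts involving a given index $i$ is at most $2\kappa r$.*

Condition on $i$ being unsampled and on the unordered set $\{L_1,\dots,L_j\}$. If $(j,\Omega,v)$ involves $i$, then $L_j\cap\Omega$ is an edge of a cell of these $j$ lines that is met by $H_i$. By Lemma 2.5 there are at most $\kappa j$ such edges. The line $L_j$ is uniform among the $j$ lines, so it carries at most $\kappa$ of them on average. Each edge gives at most two cuts. Summing over $j$ proves the bound.

• We now define the shift. Put $D=24\kappa r$, and activate each cut independently with probability $1/D$. If exactly one active cut $(j,\Omega,v)$ involves $i$, set $c_i=h_i(v)$. Otherwise set $c_i=0$.

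For a nonexceptional triangle, each of the following events has probability at most $1/4$:

1. one of its indices is sampled, since $3r/m\le1/4$;
2. it escapes;
3. more than $D$ cuts involve at least one of its indices, by Markov's inequality.

With probability at least $1/4$, none of them occurs. Fix then a cut that catches the triangle. With conditional probability at least $D^{-1}(1-D^{-1})^{D-1}\ge1/(eD)$, it is the only active cut involving any of the three indices. In that case the triangle is collapsed. We may take $\delta=1/(96e\kappa)$. ∎

**Lemma 3.4.** *One has $\sigma_2(m)=O(m)$.*

*Proof.* Discard constant functions, and subtract small generic positive constants $\eta_i$ from the others. Every triangle remains a triangle, and the family becomes simple. If $c$ collapses a triangle of the new family, then $c+\eta$ collapses it in the old one. So it suffices to treat a simple family of $m\ge16$ functions.

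• *There are $O(m)$ shifts that collapse all but $O(m^2)$ triangles.*

Put $t^*=\lfloor\log_2m\rfloor$. For $4\le t\le t^*$, apply Lemma 3.3 with $r_t=\lfloor m/2^t\rfloor$, and let $\mathcal B_t$ be the set of exceptional triangles. Let $\mathcal B_{t^*+1}$ be the set of all triangles. Then
$$|\mathcal B_t|\le80\cdot2^tm^2,\qquad4\le t\le t^*+1.$$

For each $t\le t^*$, draw $\lceil2tr_t/\delta\rceil$ independent copies of the corresponding random shift. The total number of shifts is $O(m)$, because $\sum t2^{-t}<\infty$. A triangle outside $\mathcal B_t$ survives all of them with probability at most $e^{-2t}\le4^{-t}$.

Every triangle outside $\mathcal B_4$ belongs to $\mathcal B_{t+1}\setminus\mathcal B_t$ for some $t$. The expected number of survivors is therefore at most
$$|\mathcal B_4|+\sum_{t=4}^{t^*}4^{-t}|\mathcal B_{t+1}|\le\alpha m^2$$
for an absolute integer $\alpha$. Fix an outcome with at most $\alpha m^2$ survivors.

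• Call an index *heavy* if it belongs to more than $6\alpha m$ survivors. There are at most $m/2$ heavy indices. The survivors with three heavy indices can thus be collapsed with $\sigma_2(\lfloor m/2\rfloor)$ shifts.

In each other survivor, choose an index that is not heavy. For distinct such triangles, draw an arc from $I$ to $I'$ if the chosen index of $I'$ belongs to $I$. All outdegrees are at most $18\alpha m$. Every subgraph of the underlying graph therefore has a vertex of degree at most $36\alpha m$, and the graph has a proper colouring with $36\alpha m+1$ colours.

One shift collapses a whole colour class. For each triangle of the class, move its chosen line to the opposite vertex, and leave all other lines fixed. This is consistent, because no chosen index belongs to another triangle of the class.

We obtain $\sigma_2(m)\le\sigma_2(\lfloor m/2\rfloor)+O(m)$, and the conclusion follows. ∎

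**Theorem 3.5 (Number of shifts).** *One has $\sigma_1(m)=\log_2m+O(1)$, and $\sigma_d(m)=\Theta(m^{d-1})$ for each fixed $d\ge2$.*

*Proof.* In view of Lemmas 3.1, 3.2 and 3.4, it suffices to prove that $\sigma_d(m)\le m\,\sigma_{d-1}(m)$.

For each nonconstant $h_i$, restrict the other functions to the hyperplane $\{h_i=0\}$. If $I$ is a simplex containing $i$, then $I\setminus\{i\}$ is a simplex of the restricted family, corresponding to a facet. A shift that collapses this facet, extended by $c_i=0$, collapses $I$. ∎

## 4. Representing $\operatorname{epi}_K(F+I_A)^*$ with few multipliers

We first relate shifts to positive covers, and then positive covers to multipliers.

**Lemma 4.1.** *One has $\gamma_1(m)=2$ for $m\ge2$. For $n\ge2$,*
$$\sigma_{n-1}(m)\le\gamma_n(m)\le1+n2^nm^{n-2}+n\,\sigma_{n-1}(m).$$

*Proof.* • Given affine functions $h_i$ on $\mathbb R^{n-1}$, define $Q$ by $h_i(v)=(Q(v,1))_i$, adding zero rows if necessary. For a simplex $I$, extend the coefficients in (3.1) by zeros to a vector $\lambda$. Then $Q^\top\lambda=(0,\dots,0,\beta)$, and $\lambda$ is extreme by (2.2).

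If $R\ge0$ and $R^\top\lambda=Q^\top\lambda$, then the last column of $R$ collapses $I$, by (3.2). This proves the lower bound.

• For the upper bound, fix $Q$ and divide the extreme rays into three types according to their pairs $(I,J)$.

The rays with $J=\emptyset$ are covered by $R=0$.

Consider next the rays with $J\ne\emptyset$ and $|I|\le n-1$. A given row index belongs to the supports of at most $2^nm^{n-2}$ of them. Greedy colouring divides these rays into at most $n2^nm^{n-2}$ classes, each with pairwise disjoint supports. One matrix covers a class: for each $\lambda$ in the class, set all rows indexed by $\operatorname{supp}\lambda$ equal to $(Q^\top\lambda)^\top/\sum_i\lambda_i$, and set the other rows to zero.

By (2.3), each remaining ray has $|I|=n$ and $J=\{j\}$ for some $j$. Regard the rows of $Q$ as affine functions on $\{x:x_j=1\}\cong\mathbb R^{n-1}$. By (2.2), $I$ is a simplex of this family, with coefficients $\lambda_i$ and constant $(Q^\top\lambda)_j$. If $c$ collapses it, then by (3.2) the matrix with $j$-th column $c$ and all other columns zero covers $\lambda$. So $n\sigma_{n-1}(m)$ matrices cover all these rays.

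• For $n=1$, a ray with $J\neq\emptyset$ has $|I|=1$. The zero matrix and the positive part of $Q$ therefore form a positive cover. Example 2.4, with zero rows added, shows that two matrices may be needed. ∎

For a basis $B$, put $Q^B:=-PM_B^{-1}$. For $R\in\mathbb R^{m\times n}$, let $[R]_B\in\mathbb R^{m\times p}$ have the columns of $R$ in the positions $B$, and zeros elsewhere.

**Lemma 4.2.** *For every $y\in E$, there are a basis $B$ and an extreme $\lambda\in\Lambda(Q^B)$ such that $y\in E([R]_B)$ whenever $R^\top\lambda=(Q^B)^\top\lambda$.*

*Proof.* By Lemma 2.1(i), there is a nonzero $\bar\lambda\ge0$ with $\bar\lambda^\top Px\ge-\bar\lambda^\top y$ on $A$. The dual of the linear program $\min_{x\in A}\bar\lambda^\top Px$ has a basic optimal solution. Since $\operatorname{rank}M=n$, this gives a basis $B$ and a vector $\mu_B\ge0$ with
$$M_B^\top\mu_B=-P^\top\bar\lambda,\qquad\bar\lambda^\top y-\mu_B^\top b_B\ge0.$$
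Thus $\mu_B=(Q^B)^\top\bar\lambda$, so that $\bar\lambda\in\Lambda(Q^B)$ and $\bar\lambda^\top(y-Q^Bb_B)\ge0$.

Write $\bar\lambda$ as a sum of extreme vectors. One of them, $\lambda$, satisfies $\lambda^\top(y-Q^Bb_B)\ge0$. For $R$ as in the statement, $\mu=[R]_B^\top\lambda$ is nonnegative, and the left-hand side of (2.1) is the constant $\lambda^\top(y-Q^Bb_B)$. Lemma 2.1(ii) completes the proof. ∎

For the converse it is enough to test the points of
$$E_0:=E\cap\big(-(P(A)+K)\big).$$

**Lemma 4.3.** *Let $v$ be a nondegenerate vertex of $A$ with active set $B$. Let $Q\in\mathbb R^{m\times n}$ and $P=-QM_B$. If the sets $E(T)$ of a family of positive operators cover $E_0$, then the submatrices formed by their columns in $B$ are a positive cover of $Q$.*

*Proof.* The map $s(x):=b_B-M_Bx$ is an affine bijection of $\mathbb R^n$, and $Px=Pv+Qs(x)$. Let $\lambda^0\in\Lambda(Q)$ be extreme, with pair $(I,J)$.

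Let $u\in\mathbb R^m$ and $s^0\in\mathbb R^n$ be $\varepsilon$ times the indicator vectors of the complements of $I$ and $J$. Choose $\varepsilon>0$ so small that the point $x^0$ with $s(x^0)=s^0$ satisfies all constraints outside $B$ strictly. Put
$$w:=Qs^0+u,\qquad y:=-Pv-w=-(Px^0+u).$$
By (2.2), $\lambda^\top w\ge0$ on $\Lambda(Q)$, with equality exactly on the ray of $\lambda^0$. For $x\in A$,
$$(\lambda^0)^\top(Px+y)=(\lambda^0)^\top Qs(x)\ge0.$$
Hence $y\in E_0$.

Let $T\ge0$ satisfy $y\in E(T)$, and take $\lambda$ and $\mu=T^\top\lambda$ as in Lemma 2.1(ii). At $x^0$, inequality (2.1) reads
$$-\lambda^\top u+\mu^\top(Mx^0-b)\ge0.$$
All its terms are nonpositive, so $\mu$ vanishes outside $B$. Inequality (2.1) now becomes
$$\lambda^\top(Qs-w)-\mu_B^\top s\ge0\qquad\forall s\in\mathbb R^n.$$
Consequently $Q^\top\lambda=\mu_B\ge0$ and $\lambda^\top w\le0$. So $\lambda$ is a positive multiple of $\lambda^0$, and $(T^\top\lambda^0)_B=Q^\top\lambda^0$. ∎

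**Theorem 4.4 (Length of the two representations).** *Let $A=\{x\in\mathbb R^n:Mx\le b\}$ be nonempty, with $M\in\mathbb R^{p\times n}$ of rank $n$. For every $P\in\mathbb R^{m\times n}$,*
$$\nu_w(P)\le\binom pn,\qquad\nu_+(P)\le\binom pn\gamma_n(m).$$
*If $A$ has a nondegenerate vertex, then also $\max_P\nu_+(P)\ge\gamma_n(m)$. In that case, as $m\to\infty$,*
$$\max_{P\in\mathbb R^{m\times n}}\nu_+(P)=\begin{cases}\Theta(1),&n=1,\\ \Theta(\log m),&n=2,\\ \Theta(m^{n-2}),&n\ge3,\end{cases}$$
*with constants depending only on $n$ and $p$.*

*Proof.* By Lemma 4.2 with $R=Q^B$, the sets $E([Q^B]_B)$ cover $E$. Those that are nonempty come from weakly positive operators, by Lemma 2.1(ii). This bounds $\nu_w(P)$.

Letting $R$ range instead over a smallest positive cover of each $Q^B$ bounds $\nu_+(P)$. The lower bound follows from Lemma 4.3, applied to a matrix $Q$ with $\gamma(Q)=\gamma_n(m)$. The orders of growth follow from Lemma 4.1 and Theorem 3.5. ∎

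**Theorem 4.5 (Multipliers with a fixed direction).** *Assume that $A$ has a nondegenerate vertex. For any choice of $k_0\in\operatorname{int}\mathbb R^m_+$,*
$$\max_{P\in\mathbb R^{m\times n}}\nu_{k_0}(P)=\Theta(m^n)\qquad(m\to\infty),$$
*with constants depending only on $n$ and $p$.*

*Proof.* • An extreme $\lambda\in\Lambda(Q)$ is covered by $k_0z^\top$ exactly when
$$z=Q^\top\lambda/(\lambda^\top k_0).\tag{4.1}$$
The rays with $J=\emptyset$ all give $z=0$. By (2.3), there are $O(m^n)$ other rays. Lemma 4.2 gives the upper bound.

• Put $q=\lfloor m/n\rfloor$. Choose vectors $a_1,\dots,a_n$ that span $\mathbb R^{n-1}$ and have sum zero. Label $nq$ of the rows by pairs $i=(j,t)$, with $1\le j\le n$ and $1\le t\le q$. Let row $i$ of $Q$ be $(k_0)_i\,(a_j,\ tq^{j-1})$, and let the other rows be zero.

For $(t_1,\dots,t_n)\in\{1,\dots,q\}^n$, put $\lambda_i=1/(k_0)_i$ on the rows $(j,t_j)$, and $\lambda_i=0$ elsewhere. This vector is extreme by (2.2). The last coordinate of (4.1) is $\frac1n\sum_jt_jq^{j-1}$, and these $q^n$ numbers are distinct. Lemma 4.3 gives the lower bound. ∎

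Since Lemma 3.2 is explicit, the number of variables may also grow.

**Corollary 4.6 (Exponential separation).** *Let $n\ge3$, $m=4(n-1)$ and $G(x)=-x$. There is $P\in\mathbb R^{m\times n}$ with*
$$\nu_w(P)=1,\qquad\nu_+(P)\ge\frac{2^{n-3}}{n-1}.$$

*Proof.* Apply Theorem 4.4 with $p=n$, Lemma 4.1, and Lemma 3.2 with $d=n-1$. ∎

## 5. Optimality conditions and duality

The same counts govern the optimality conditions of [6, Section 5]. For a feasible point $\bar x$, these conditions ask for an operator $T$ with $-F(\bar x)\in E(T)$. The first requires $T$ to be positive, and the second requires it to be weakly positive. We say that such a $T$ *certifies* $\bar x$.

Consider the version of (LVOP) with free disposal,
$$\mathrm{(LVOP')}\qquad\operatorname{WMin}\{Px+u:(x,u)\in\mathbb R^n\times\mathbb R^m_+,\ Mx\le b\},$$
whose constraint set is $C=\mathbb R^n\times\mathbb R^m_+$. Consider also the dual of (LVOP) studied in [2, 6], which in our notation is
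$$\mathrm{(DVOP)}\qquad\operatorname{WMax}\{y:T\ge0,\ -y\in E(T)\}.$$

**Corollary 5.1.** *Assume that $A$ has a nondegenerate vertex. In the worst case over $P\in\mathbb R^{m\times n}$, each of the following numbers lies between $\gamma_n(m)$ and $\binom pn\gamma_n(m)$, and so has the order given in Theorem 4.4:*

*(i) the least number of positive operators that together certify all weak solutions of* (LVOP′);

*(ii) the least number of operators needed to attain all weakly maximal values of* (DVOP).

*For every $P$, at most $\binom pn$ weakly positive operators certify all weak solutions of* (LVOP′).

*Proof.* Since $K+\operatorname{int}K=\operatorname{int}K$, the problems (LVOP) and (LVOP′) have the same sets $E$ and $E(T)$. The weakly minimal values of (LVOP′) form the set $-E_0$.

By Theorem 4.4, the feasible values of (DVOP) form the set $-E$. This set misses $P(A)+\operatorname{int}K$, so every point of $-E_0$ is weakly maximal in it.

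In both (i) and (ii), the sets $E(T)$ must therefore cover a set lying between $E_0$ and $E$. Lemma 4.3 gives the lower bounds, and Theorem 4.4 gives the upper bounds. ∎

The last two examples show that the upper bounds on positive multipliers do not extend to the full convex setting of [6]. Both have the single constraint $-x\le0$, take $C$ to be the whole space, and satisfy Slater's condition.

**Example 5.2 (A quadratic objective).** Modify Example 2.4 by taking
$$F(x,u)=\big(x+u^2,\ -x+(u-1)^2\big),\qquad K=\mathbb R^2_+.$$
The weakly positive operator $T_0=(1,-1)^\top$ satisfies $F(x,u)+T_0(s-x)=F(s,u)$, so $E(T_0)=E$.

For $0<\theta<1/2$, put $y_\theta=-F(0,\theta)$. Lemma 2.1(i), with $\lambda=(1-\theta,\theta)$, shows that $y_\theta\in E$. Suppose that $y_\theta\in E(T)$, where $T=(t_1,t_2)^\top\ge0$. The left-hand side of (2.1) then attains its minimum at $(0,\theta)$. Its derivative in $u$ shows that $\lambda$ is proportional to $(1-\theta,\theta)$. Its derivative in $x$ gives
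$$(1-\theta)t_1+\theta t_2=1-2\theta.$$
Since $T\ne T_0$, this holds for at most one $\theta$. Uncountably many positive multipliers are therefore needed.

**Example 5.3 (A nonpolyhedral cone).** Let
$$K=K^+=\Big\{y\in\mathbb R^3:y_3\ge\sqrt{y_1^2+y_2^2}\Big\},\qquad F(x)=(x,0,0).$$
The weakly positive operator $T_0=(1,0,0)^\top$ again gives $E(T_0)=E$.

For $|\theta|<\pi/2$, put $y_\theta=(\cos\theta,\sin\theta,-1)$. The only nonzero $\lambda\in K^+$ with $\lambda^\top y_\theta\ge0$ are the positive multiples of $\lambda_\theta=(\cos\theta,\sin\theta,1)$. By Lemma 2.1, $y_\theta\in E$, and $y_\theta\in E(T)$ requires $\lambda_\theta^\top(T-T_0)=0$.

A positive $T$ differs from $T_0$, so this equation has at most two solutions $\theta$. Here too, one weakly positive multiplier suffices and no countable family of positive multipliers does.
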